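# The Effect of Time Stepping on a Spectral Preconditioner for Parabolic Control with Finitely Many Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the condition number obtained when a regularized final-state control problem is preconditioned with the lowest eigenmodes of its elliptic operator. We treat finitely many time-independent actuators obeying a Weyl law, such as line sources for the heat equation in a rectangle, with controls that are constant on each time step. Let $\epsilon$ be the regularization parameter, $\tau$ the time step, and $L=\log(\sqrt\tau/\epsilon)$. Retain the eigenvalues up to $s/\tau$, and assume that $1\ll L\ll\tau^{-1/2}$ and that the spatial mesh is fine enough.

For an A-stable Runge–Kutta scheme with $R(\infty)\ne1$, and every fixed $s$ with at most one exception, the condition number is $e^{(\gamma+o(1))L}$ with an explicit $\gamma$ that depends on the scheme. For Crank–Nicolson, $\gamma=1$. For TR-BDF2 and two-stage Radau IIA, the condition number tends to a limit below 2 once $s\ge8.25$. For backward Euler with $s\ge1$, it stays bounded exactly when $s$ is at least of order $L^2$, and its limit is given by a prolate spheroidal eigenvalue.

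## 1 Introduction

Steering the solution of a parabolic equation close to a given final state is an ill-posed task. Tikhonov regularization turns it into a linear system with the operator $\epsilon I+\mathcal A^*\mathcal A$, where $\mathcal A$ maps the control to the final state and $\epsilon$ is small. Berggren and Glowinski [2] proposed the preconditioner $\epsilon I+\mathcal A_1^*\mathcal A_1$, where $\mathcal A_1$ records only the $p$ lowest eigenmodes of the final state. With $\mathcal A_2=\mathcal A-\mathcal A_1$, they bounded the condition number by $1+\|\mathcal A_2\|^2/\epsilon$, both before and after discretization. Their experiments used a few line sources and the backward Euler scheme. There the preconditioner was notably good at weakening the dependence on $\epsilon$, although the bound grows like $1/\epsilon$ for each $p$.

This bound ignores any information that the retained modes carry about the discarded ones. We ask how much they carry, and find that the time-stepping scheme decides the answer. Section 2 states our assumptions on the actuators and shows that, in continuous time, the bound of [2] loses at most a logarithmic factor. Section 3 treats discrete time, for $\epsilon$ small but not too small in the sense of (3.4). There the discarded modes are extrapolated or interpolated from the retained ones, according to the shape of the stability function. We obtain the exact power of $\epsilon$ in the condition number (Theorem 3.1) and its exact limit in two regimes where it is bounded (Theorems 3.2 and 3.3). Section 4 verifies the assumptions for the heat equation example of [2], including its finite-element approximation. Three lemmas on analytic functions are proved in an appendix.

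Later work on low-rank preconditioning, such as [4] and [5], uses exact or sampled eigenvectors of the system matrix itself. The decay of the corresponding eigenvalues for the heat equation is studied in [9]. These results do not determine what a prescribed set of eigenmodes of the elliptic operator achieves, and we know of no estimate for that case that improves the power of $\epsilon$ in [2]. Our tools come from analytic continuation, where power laws with a harmonic measure as exponent are classical; see [3], [6], and [12]. Stable sampling of analytic functions down to a fixed tolerance is studied in [1].

## 2 The Preconditioner for an Abstract Evolution Equation

### 2.1 The Least-squares Problem

Let $A$ be a positive, selfadjoint operator on a real Hilbert space $H$, with an orthonormal basis of eigenvectors $z_k$ and eigenvalues $\lambda_k$. We consider

$$\frac{dy}{dt}+Ay=Bv\quad\text{in }(0,T),\qquad y(0)=0,\tag{2.1}$$

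with $v\in L^2(0,T;\mathbb R^m)$. The operator $B$ is independent of time and is described by the vectors $b_k=B^*z_k\in\mathbb R^m$. With $\mathcal Av=y(T)$, the control problem is to minimize $\epsilon\|v\|^2+\|\mathcal Av-y_T\|^2$.

Given a cutoff $\Lambda$, let $\mathcal A_1v$ be the projection of $\mathcal Av$ on the $p$ modes with $\lambda_k\le\Lambda$. The condition number $\kappa$ of the preconditioned problem is the ratio of the supremum to the infimum of

$$1+\frac{\|\mathcal A_2v\|^2}{\epsilon\|v\|^2+\|\mathcal A_1v\|^2}.\tag{2.2}$$

The estimate in [2] results from dropping $\|\mathcal A_1v\|^2$.

We assume throughout that there are a positive definite matrix $Q$, a constant $M_0$, and $\Lambda_h\in(0,\infty]$ such that

$$\Big|\sum_{\sqrt{\lambda_k}\le\xi}b_kb_k^T-\xi Q\Big|\le M_0\qquad(0\le\xi\le\sqrt{\Lambda_h}),\tag{2.3}$$

$$\sum_{\sqrt{\lambda_k}\le\xi}|b_k|^2\le M_0(1+\xi)\qquad(\xi\ge0).\tag{2.4}$$

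A finite $\Lambda_h$ allows $A$ to be a spatial discretization that resolves the spectrum only up to $\Lambda_h$.

These conditions describe sources on hypersurfaces. For example, they hold with $\Lambda_h=\infty$ for $A=1-\Delta$ on a closed manifold, with linearly independent smooth densities on a closed hypersurface. This follows by polarization from Zelditch's formula [13]: for a single density $\psi$, the sum in (2.3) is a positive constant times $\xi\int\psi^2$, plus $O(1)$. Section 4 verifies the conditions for the example of [2].

The letters $c$ and $C$ denote positive constants. They depend only on $T,m,Q,M_0$, on the time-stepping scheme, and on the parameter $s$ below whenever it is fixed. We write $X\asymp Y$ if $cY\le X\le CY$.

### 2.2 The Time-continuous Case

**Theorem 2.1** *Let $\Lambda_h=\infty$, $\eta_0=\epsilon\sqrt\Lambda\le1/e$, and $n=\lceil\log(1/\eta_0)\rceil$. If $\Lambda\ge C_0n$ with $C_0$ large enough, then*

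$$c\,n^{-1/2}\eta_0^{-1}\le\kappa\le C\eta_0^{-1}.$$

PROOF: By (2.4), the squared Hilbert–Schmidt norm of $\mathcal A_2$ is at most $\sum_{\lambda_k>\Lambda}|b_k|^2/(2\lambda_k)\le C\Lambda^{-1/2}$. This gives the upper bound. It also shows that $\mathcal A_2$ is compact, so the infimum of (2.2) is 1.

Let $\varphi$ have the Laplace transform

$$F(\lambda)=\Big(\frac{\lambda}{\lambda+2\Lambda}\Big)^n\frac1{\lambda+2n\Lambda}.$$

Plancherel's theorem on $\operatorname{Re}\lambda=-\Lambda$ gives $\|e^{\Lambda t}\varphi\|^2\le1/(2n\Lambda)$. Restricting $\varphi$ to $(0,T)$ therefore changes $F$ on $[0,\infty)$ by at most $e^{-\Lambda T}/\Lambda$. This is less than $3^{-n}/(100n\Lambda)$ if $C_0$ is large.

We have $F\le3^{-n}/(2n\Lambda)$ on $[0,\Lambda]$ and $F\ge e^{-2}/(6n\Lambda)$ on $[n\Lambda,4n\Lambda]$. Take $v(t)=\varphi(T-t)w$ with a unit vector $w$. Then (2.3) yields

$$\epsilon\|v\|^2+\|\mathcal A_1v\|^2\le C\eta_0n^{-1}\Lambda^{-3/2},\qquad\|\mathcal A_2v\|^2\ge c(n\Lambda)^{-3/2},$$

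which proves the lower bound. □

In this range, a bounded condition number thus requires a cutoff of order $\epsilon^{-2}$.

## 3 Preconditioning in the Time-discrete Case

### 3.1 Approximation

Let $\tau=T/N$, and let the control take the value $v_i$ on the $i$th time step. A Runge–Kutta scheme applied to (2.1) gives

$$y_i=R(\tau A)y_{i-1}+(I-R(\tau A))A^{-1}Bv_i,\qquad y_0=0,$$

where $R$ is a real rational function with $R(x)=1-x+O(x^2)$. We assume A-stability, that is, $|R|\le1$ in the right half-plane [7], and also that $R(\infty)\ne1$. Then $|R|<1$ in the open half-plane, and

$$\phi(x)=\frac{1-R(x)}x\asymp\frac1{1+x}\qquad(x>0).$$

From now on $\mathcal Av=y_N$ and $\|v\|^2=\tau\sum|v_i|^2$. We put

$$x_k=\tau\lambda_k,\qquad s=\tau\Lambda,\qquad\eta=\epsilon/\sqrt\tau,\qquad L=\log(1/\eta).$$

Identify $v$ with the polynomial $f(z)=\sum_{i=0}^{N-1}v_{N-i}z^i$, and let $\|f\|$ be the Euclidean norm of its coefficients. Since $(y_N,z_k)=\tau\phi(x_k)b_k^Tf(R(x_k))$, the quotient (2.2) equals $1+D(f)/E(f)$, where

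$$E(f)=\eta\|f\|^2+\sqrt\tau\sum_{x_k\le s}\phi(x_k)^2\big(b_k^Tf(R(x_k))\big)^2,$$

$$D(f)=\sqrt\tau\sum_{x_k>s}\phi(x_k)^2\big(b_k^Tf(R(x_k))\big)^2.\tag{3.1}$$

For $y\ge\tau$, condition (2.4) and summation by parts give

$$\sqrt\tau\sum_{x_k\le y}|b_k|^2\le C\sqrt y,\qquad\sqrt\tau\sum_{x_k>y}|b_k|^2x_k^{-j}\le Cy^{1/2-j}\quad(j=1,2).\tag{3.2}$$

With $\zeta_k=\sqrt{x_k}$, condition (2.3) gives, for each interval $I\subset[0,\sqrt{\tau\Lambda_h}]$,

$$\sqrt\tau\sum_{\zeta_k\in I}b_kb_k^T=|I|\,Q+O(\sqrt\tau).\tag{3.3}$$

Taking $f$ constant shows that $\|\mathcal A_2\|^2/\epsilon\ge c\eta^{-1}s^{-3/2}$ for $1\le s\le\tau\Lambda_h/4$ and small $\tau$. The bound of [2] is therefore at least of order $1/\eta$ for every scheme when $s$ is fixed in this range.

We work in the range

$$L_0\le L\le c_0\tau^{-1/2},\qquad\tau\Lambda_h\ge L^3,\tag{3.4}$$

where $L_0$ is a sufficiently large constant and $c_0$ a sufficiently small one. In particular, $\tau$ is small. The phrase *in the limit* refers to any sequence of problems that satisfies (2.3), (2.4), and (3.4), with fixed $Q$ and $M_0$, along which $L\to\infty$ and $L\sqrt\tau\to0$.

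**Lemma 3.1** *The infimum of $1+D/E$ lies between $1$ and $1+CNe^{-cN}/\eta$, uniformly for $s$ bounded away from zero. Under (3.4), it is at most 2 and tends to 1 in the limit.*

PROOF: Take $f(z)=((1+z)/2)^{N-1}w$ with $|w|=1$. Then $\|f\|^2\ge1/N$. Since $\sup_{x\ge s}R(x)<1$, (3.2) gives $D(f)\le Ce^{-cN}$. □

### 3.2 The Exponent

Define

$$r_*=\min_{[0,\infty]}R,\qquad a=\min_{[0,s]}R,\qquad r^*=\max_{[s,\infty]}R<1.$$

The retained modes sample $f$ on $[a,1]$, while the discarded ones sample it on $[r_*,r^*]$. The function

$$\Theta_a(z)=\frac4\pi\arctan\sqrt{\frac{a-z}{1-az}}$$

maps the unit disc, slit along $[a,1)$, conformally onto the strip $0<\operatorname{Re}\Theta<1$. Its real part is 0 on the slit and 1 on the circle. Our exponent is

$$\gamma=\Theta_a(r_*)=\frac4\pi\arctan\sqrt{\frac{a-r_*}{1-ar_*}}.\tag{3.5}$$

**Lemma 3.2** *Fix $s>0$, assume (3.4), and let $r_*>-1$. Put $n=\lceil L+\log N\rceil$ and $\delta=C_1n\sqrt\tau$, with $C_1$ from Lemma A.2. There are $a'\in[a,a+C\delta]$ and $r_1\in[1-C\delta,1)$ such that*

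$$\int_{a'}^{r_1}|f|^2\,dr\le CE(f).\tag{3.6}$$

*If $R$ takes the value $a$ in $(0,s)$, then $a'=a$. Let $\theta(z)=\operatorname{Re}\Theta_{a'/r_1}(z/r_1)$, extended by zero to the slit. Then*

$$|f(r)|^2\le C\min\Big\{L^2,\frac1{(a'-r)_+}\Big\}e^{L\theta(r)}E(f)\qquad(r_*\le r\le r^*).\tag{3.7}$$

PROOF: By A-stability, $g(\zeta)=f(R(\zeta^2))$ is analytic and bounded by $\sqrt N\|f\|$ in the sector $|\arg\zeta|<\pi/4$. The number $\delta$ is small by (3.4). Apply Lemma A.2 on $I=[4\delta,\sqrt s-\delta]$. Since $Ne^{-2n}\le\eta$ and $\phi\ge c$ on $[0,s]$, we obtain $\int_I|g|^2\le CE(f)$.

The map $\zeta\mapsto R(\zeta^2)$ is Lipschitz. Hence (3.6) holds with $r_1=R(16\delta^2)$ and $a'=\min_IR(\zeta^2)$, and these numbers have the stated properties.

Let $U$ be the disc $|z|<r_1$ slit along $[a',r_1)$. Lemma A.3 gives

$$|f(z)|^2\le Ce^{L\theta(z)}E(f)/\operatorname{dist}(z,\partial U).$$

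This proves (3.7) with the second entry of the minimum.

For the first entry, average the logarithm of this bound over the circle $|z-r|=L^{-2}$, and use that $\log|f|$ is subharmonic. On that circle $\operatorname{dist}(z,\partial U)\ge|\operatorname{Im}z|$. Also $L\theta(z)\le L\theta(r)+C$, because $\theta$ is Hölder continuous with exponent $1/2$ on compact subsets of the disc. □

To each minimum point $x_*\in(0,\infty]$ of $R$ we assign an index. It is $1/j$ if $x_*$ is finite and $R-r_*\asymp|x-x_*|^j$ near $x_*$. It is $3/(2j)$ if $x_*=\infty$ and $R-r_*\asymp x^{-j}$. Let $\beta$ be the smallest index.

**Theorem 3.1** *Fix $s>0$ with $a>r_*$, and assume (3.4). If $r_*>-1$, then*

$$c\,\eta^{-\gamma}L^{-\beta}\le\kappa\le C\,\eta^{-\gamma}L^{-\beta}e^{CL^2\sqrt\tau}.\tag{3.8}$$

*If $r_*=-1$, then $\gamma=1$ and $c\eta^{-1}L^{-3/2}\le\kappa\le C\eta^{-1}$. In both cases $\kappa=\eta^{-\gamma+o(1)}$ in the limit.*

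PROOF: Let $\sigma$ be the measure that places the mass $\sqrt\tau\,\phi(x_k)^2|b_k|^2$ at $R(x_k)$ for each $x_k>s$. Its total mass is bounded, and $D(f)\le\int|f|^2d\sigma$.

For small $t$, the set $\{R\le r_*+t\}$ consists of intervals of length $\asymp t^{1/j}$ around the finite minimum points. If $\infty$ is a minimum point, it also contains a half-line starting at $x\asymp t^{-1/j}$. By (3.2) and (3.3),

$$\sigma([r_*,r_*+t])\le Ct^\beta\qquad(t\ge1/L),\tag{3.9}$$

and, for any unit vector $w$,

$$\sqrt\tau\sum_{R(x_k)\le r_*+1/L}\phi(x_k)^2(b_k^Tw)^2\ge cL^{-\beta}.\tag{3.10}$$

Here the error in (3.3) is negligible, since the intervals have length at least $cL^{-1/2}\gg\sqrt\tau$. For (3.10) on the half-line we use only its first dyadic piece, which lies below $\tau\Lambda_h$.

We first prove the upper bound for $r_*>-1$. Put $\bar r=(a+r_*)/2$. The function $\Theta_a(r)$ is smooth in $(a,r)$ for $r<a$, with a negative derivative in $r$. Therefore

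$$\theta(r)\le\gamma-c(r-r_*)+C\delta\quad\text{on }[r_*,\bar r],\qquad\theta(r)\le\gamma-c+C\delta\quad\text{for }r\ge\bar r.$$

By (3.7) and (3.9),

$$\frac{D(f)}{E(f)}\le Ce^{L\gamma+CL\delta}\Big(\int e^{-cL(r-r_*)}d\sigma+L^2e^{-cL}\Big)\le Ce^{L\gamma+CL\delta}L^{-\beta}.$$

Since $L\delta\le C(1+L^2\sqrt\tau)$, the upper bound in (3.8) follows.

If $r_*=-1$, the only minimum point is $\infty$. The function $Y=(1-R)/(1+R)$ has positive real part in the right half-plane, so Harnack's inequality gives $Y(x)\le Cx$ for $x\ge s$. Thus $j=1$ and $\beta=3/2$. We also have $|f(r)|^2\le\|f\|^2/(1-r^2)$ and $\phi^2/(1-R^2)=Y/x^2$. Hence (3.2) gives $D(f)\le C\|f\|^2$.

For the lower bound in both cases, let $\rho=e^{1/\sqrt N}$ and

$$F(z)=\cosh\big(\tfrac12L\,\Theta_{a/\rho}(z/\rho)\big).$$

Since $\cosh$ is even, $F$ is analytic across the slit, and so in the whole disc $|z|<\rho$. It satisfies $|F|\le e^{L/2}$ there and $|F|\le1$ on $[a,1]$. We may assume $L\le\sqrt N$. Then $\rho-1\le C/L$, so $F\ge\max\{1,ce^{L\gamma/2}\}$ on $[r_*,r_*+1/L]$.

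Let $F_N$ be the Taylor polynomial of degree $N-1$. Then $\|F_N\|\le e^{L/2}$, and the Cauchy–Schwarz inequality gives

$$\max_{|z|\le1}|F-F_N|\le e^{L/2}\rho^{-N}(1-\rho^{-2})^{-1/2}\le CN^{1/4}e^{-\sqrt N/2}.\tag{3.11}$$

For $f=F_Nw$ we obtain $E(f)\le C$ from (3.2), and $D(f)\ge ce^{L\gamma}L^{-\beta}$ from (3.10). Lemma 3.1 completes the proof. □

**Remark 3.1** For $L\le\tau^{-1/4}$, (3.8) determines $\kappa$ up to a constant factor. The condition $L\sqrt\tau\to0$ for the exponent cannot be dropped. For a point source in an interval, (2.3) and (2.4) hold and $p\le C\tau^{-1/2}$. If $a>r_*>-1$, the polynomial $\prod_{x_k\le s}(z-R(x_k))$ has norm at most $2^p$ and modulus at least $c^p$ on $[r_*,\bar r]$. By Lemma 3.1, $\kappa\ge ce^{-Cp}/\eta$ when $L\le cN$. The exponent is therefore 1 when $\tau^{-1/2}\ll L\ll\tau^{-1}$.

### 3.3 Schemes Whose Stability Function Attains Its Minimum

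An L-stable scheme has $R(\infty)=0$. If its stability function is negative somewhere on the positive axis, it therefore has a finite minimum point. Once the cutoff passes this point, the discarded modes sample $f$ inside the interval covered by the retained ones.

**Theorem 3.2** *Let $R$ attain $r_*$ at a finite point $x_*$. Fix $s>x_*$ and assume (3.4). Then $\kappa\le CL^2$.*

*Suppose also that $R'<0$ on $[0,x_*)$, that $R'>0$ on $(x_*,\infty)$, and that $\lim_{x\to\infty}x^2R'(x)>0$. For $x>x_*$, define $\hat x\in(0,x_*)$ by $R(\hat x)=R(x)$. Then $\kappa\le C$, and in the limit*

$$\kappa\to1+\max_{x\ge s}q(x),\qquad q(x)=\Big(\frac{\hat x}x\Big)^{5/2}\frac{|R'(\hat x)|}{R'(x)}.\tag{3.12}$$

PROOF: In Lemma 3.2 we have $a'=r_*$, so $\theta=0$ on $[r_*,r^*]$. The first claim follows from (3.7).

Under the further assumptions, $J=[R(s),R(\infty)]$ is a compact subinterval of $(r_*,1)$. Apply Lemma A.1 to $f$ on $J$, with a fixed small $\delta$, $n=\lceil L\rceil$, and $M=C\|f\|$. Together with (3.6), it gives $\int_J|f'|^2\le CL^2E(f)$. Consequently

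$$\max_J|f|^2+\int_J|f||f'|\,dr\le CL\,E(f).\tag{3.13}$$

Now use the quadrature estimate (A.1) for $G(\zeta)=\phi(\zeta^2)f(R(\zeta^2))$ on each of the two branches on which $R(\zeta^2)$ covers $J$ monotonically. By (3.13), the quadrature errors are at most $CL\sqrt\tau E(f)$. By (3.2) and (3.13), the modes with $x_k>\tau\Lambda_h\ge L^3$ contribute at most $CL^{-1}E(f)$ to $D(f)$.

Let $W(x)=\phi(x)^2/(2\sqrt x\,|R'(x)|)$ and $\varepsilon_1=C(L\sqrt\tau+L^{-1})$. Changing variables to $r=R(x)=R(\hat x)$, we obtain

$$D(f)\le\int_JW(x)f^TQf\,dr+\varepsilon_1E(f),\qquad\int_JW(\hat x)f^TQf\,dr\le(1+\varepsilon_1)E(f).$$

We have $W(x)/W(\hat x)=q(x)$, and $q(x)\to0$ as $x\to\infty$. This proves $\kappa\le C$ and the upper bound in (3.12).

For a fixed polynomial $f$, (A.1) and (3.2) show that $D(f)$ and $E(f)$ converge to the integrals of $G^TQG$ over $(\sqrt s,\infty)$ and $(0,\sqrt s)$. By the Weierstrass theorem, $f$ can approximate any continuous function supported near an interior point $R(x)$ of $J$. The ratio of the two integrals can thus be brought arbitrarily close to $q(x)$. Lemma 3.1 gives (3.12). □

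**Corollary 3.1** *For TR-BDF2, $x_*=4+3\sqrt2$, and for two-stage Radau IIA, $x_*=3+3\sqrt3$. For both schemes and fixed $s$, in the limit, $\kappa\to\infty$ if $s<x_*$, and $\kappa\to1+q(s)<2$ if $s>x_*$.*

PROOF: For TR-BDF2,

$$R(x)=\frac{1-(1-2g)x}{(1+gx)^2},\qquad g=1-1/\sqrt2.$$

This is a quadratic polynomial in $1/(1+gx)$, so $1/(1+gx)+1/(1+g\hat x)$ is constant. Hence $q(x)=\psi(x)/\psi(\hat x)$, where $\psi(x)=(1+gx)^2x^{-5/2}$ is decreasing.

For Radau IIA, $R(x)=(6-2x)/(6+4x+x^2)$ and $(x-3)(\hat x-3)=27$. Hence

$$q(x)=\Big(1+\frac6x\Big)^{5/2}\big(3(x-3)\big)^{-1/2}.$$

In both cases differentiation gives the stated $x_*$ and verifies the hypotheses of Theorem 3.2, and $q$ decreases from $q(x_*)=1$. For $s<x_*$, use Theorem 3.1. □

### 3.4 The Backward Euler Scheme

For $R(x)=1/(1+x)$, Theorem 3.1 holds with

$$\gamma=\frac4\pi\arctan\frac1{\sqrt{1+s}},\qquad\beta=\frac32.$$

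No fixed $s$ gives a bounded condition number, so we now let $s$ grow.

Let $\mu(\omega)$ be the supremum of $\int_0^1u^2\big/\int_0^\infty u^2$ over nonzero odd $u\in L^2(\mathbb R)$ whose Fourier transform is supported in $[-\omega,\omega]$. This is the second prolate spheroidal eigenvalue of Slepian and Pollak [10]. It increases continuously from $\mu(0)=0$ to $\mu(\infty)=1$.

**Theorem 3.3** *For the backward Euler scheme, let $s\ge1$ vary so that, in the limit, $2L/(\pi\sqrt s)\to\omega\in[0,\infty]$. Then*

$$\kappa\to\frac1{1-\mu(\omega)}.$$

*In particular, $\kappa$ stays bounded if and only if $s/L^2$ stays bounded away from zero.*

PROOF: By Lemma 3.1, it suffices to show that $\sup_fD/(D+E)\to\mu(\omega)$. This supremum is nonincreasing in $s$, so we may assume $0<\omega<\infty$.

Put $t_k=\sqrt{sR(x_k)}$ and $u(t)=s^{-3/4}t\,f(t^2/s)$. Let $\mathsf m$ be the matrix measure with mass $\sqrt{\tau/s}\,t_k^2\,b_kb_k^T$ at $t_k$. Since $\phi=R$,

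$$D+E=\eta\|f\|^2+\int u^Td\mathsf m\,u,\qquad D=\int_{t^2<s/(1+s)}u^Td\mathsf m\,u.\tag{3.14}$$

By (3.3), $\mathsf m\to Q\,dt$ weakly on compact subsets of $(0,\infty)$. By (3.2), the mass of $(0,t]$ is at most $Ct$ for $t\le1$. The convergence therefore holds on bounded subsets of $[0,\infty)$.

For the upper bound, take polynomials with $D+E=1$. We first show that

$$\int_0^{r_1}|f|^2r^{1/2}dr\le C,\qquad\text{where }r_1\to1.\tag{3.15}$$

The part over $[1/2,r_1]$ follows from (3.6) with the fixed cutoff 4. For the rest, let $K=\lceil C_2L\rceil$. Apply Lemma A.2 to $f(R(\zeta^2))$ on each interval $[i,i+1]$, $1\le i<K$, with $n$ and $\delta$ as in Lemma 3.2. Multiplying by $i^{-4}$ and summing gives

$$\int_{K^{-2}}^{1/2}|f|^2r^{1/2}dr\le C,$$

with $C$ independent of $C_2$.

The Taylor polynomial $\Pi$ of $f$ of degree $d=\lceil L\rceil$ satisfies $|f-\Pi|^2\le\eta\|f\|^2\le1$ on $[0,1/2]$. The orthonormal Jacobi polynomial of degree $k$ for the weight $r^{1/2}$ on this interval is $O(k+1)$ [11, Theorem 7.32.1]. Hence

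$$\int_0^{K^{-2}}|\Pi|^2r^{1/2}dr\le K^{-3}\max_{[0,1/2]}|\Pi|^2\le C(d/K)^3\int_0^{1/2}|\Pi|^2r^{1/2}dr.$$

For large $C_2$ this term can be absorbed, and (3.15) follows.

Apply Lemma A.3 to $(-z)^{1/4}f(z)$ with the slit $[0,r_1)$, and put $z=t^2/s$. We have $\operatorname{dist}(t^2,[0,\infty))\ge|t||\operatorname{Im}t|$. Moreover, uniformly for bounded complex $t$,

$$L\theta(t^2/s)=\frac{4L}\pi\operatorname{Re}\arctan\sqrt{-t^2/(sr_1)}\to2\omega|\operatorname{Im}t|.$$

We obtain

$$|u(t)|^2\le Ce^{2\omega|\operatorname{Im}t|+o(1)}/|\operatorname{Im}t|.$$

Averaging logarithms over unit circles removes the denominator. Every subsequence thus has a further subsequence converging locally uniformly to an odd entire function $u_\infty$ with $|u_\infty(t)|\le Ce^{\omega|\operatorname{Im}t|}$. By (3.14),

$$\int_0^\infty u_\infty^TQu_\infty\le1,\qquad D\to\int_0^1u_\infty^TQu_\infty.$$

The Paley–Wiener theorem, applied to the components of $Q^{1/2}u_\infty$, shows that the last integral is at most $\mu(\omega)$.

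For the lower bound, let $u_0$ be real and odd, with a smooth Fourier transform supported in $[-\omega',\omega']$ for some $\omega'<\omega$. Such functions are dense in the real class defining $\mu(\omega)$. With $\rho=e^{1/\sqrt N}$, set

$$F(z)=s^{1/4}z^{-1/2}u_0\big(\sqrt s\operatorname{artanh}\sqrt{z/\rho}\big).$$

This function is analytic in $|z|<\rho$, because $u_0$ is odd. Since $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ in the unit disc, the maximum principle gives

$$|F|\le Cs^{1/4}e^{\pi\omega'\sqrt s/4}=o(e^{L/2}).$$

Take $f=F_Nw$ with $|w|=1$. Then $\eta\|f\|^2\to0$. By (3.11) and (3.2), we may replace $F_N$ by $F$ in the sums.

The function $u$ associated with $Fw$ converges locally uniformly to $u_0w$ and is bounded by $C/t_k$ at $t_k$. By (3.2), the modes with $t_k\ge t$ therefore contribute at most $C/t$ to (3.14). It follows that $D/(D+E)\to\int_0^1u_0^2\big/\int_0^\infty u_0^2$. □

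## 4 Application to the Heat Equation with Line Sources

### 4.1 The Control Problem

We take the example of [2]. Let $A=-\nu\Delta$ on $(0,2)\times(0,1)$, with Neumann conditions on the vertical sides and Dirichlet conditions on the horizontal ones. The control acts on the line $x_1=\alpha$, where $0<\alpha<2$, and is constant on each of $m$ equal segments.

For the spatial approximation we use piecewise-linear elements with a lumped mass matrix, on squares of side $h$ cut by parallel diagonals. Integrals over the control line are evaluated exactly.

**Theorem 4.1** *Conditions (2.3) and (2.4) hold with $Q=I/(\pi\sqrt\nu)$ and $\Lambda_h=\infty$ for this problem. For small $h$, they hold for its approximation with the same $Q$, with $\Lambda_h=h^{-5/4}$, and with $M_0$ independent of $h$.*

PROOF: Constants here may also depend on $\alpha$ and $\nu$. For $n\ge0$ and $j\ge1$, the eigenpairs are

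$$\lambda_{nj}=\nu\pi^2(n^2/4+j^2),\qquad z_{nj}=c_n\cos(n\pi x_1/2)\sin(j\pi x_2),$$

with $c_0=1$ and $c_n=\sqrt2$ otherwise. Thus $b_{nj}=c_n\cos(n\pi\alpha/2)g_j$, where $g_j$ lists the integrals of $\sin(j\pi x_2)$ against the normalized indicator functions of the segments. We have $|g_j|\le C/j$, and $\sum_jg_jg_j^T=I/2$ by Parseval's identity.

For $n\ge1$, $c_n^2\cos^2(n\pi\alpha/2)=1+\cos(n\pi\alpha)$, and these cosines have bounded partial sums. Hence

$$\sum_{n:\,\lambda_{nj}\le\xi^2}c_n^2\cos^2\frac{n\pi\alpha}2=\frac{2\xi}{\pi\sqrt\nu}+O\big(1+\min\{\xi,j^2/\xi\}\big).$$

Multiplying by $g_jg_j^T$ and summing over $j$ proves the first claim.

The discrete eigenfunctions are the interpolants of the $z_{nj}$, up to the normalization at $n=2/h$. Their eigenvalues are

$$\lambda^h_{nj}=\frac{4\nu}{h^2}\Big(\sin^2\frac{n\pi h}4+\sin^2\frac{j\pi h}2\Big)\asymp n^2+j^2.$$

The line integral over a full mesh cell is $h$ times a fixed combination of four nodal values. Summing the resulting sines gives $|b^h_{nj}|\le Ch/\sin(j\pi h/2)\le C/j$, where the partial cells contribute $O(h)$. This proves (2.4).

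For $1\le\xi\le h^{-5/8}$ and $n+j\le C\xi$, we have

$$\sqrt{\lambda^h_{nj}}-\sqrt{\lambda_{nj}}=O(h^2\xi^3)=O(1),\qquad b^h_{nj}-b_{nj}=O(h^2\xi^2).$$

By the first claim, the change of eigenvalues alters the sum in (2.3) by $O(1)$. The change of vectors alters it by $O(h^2\xi^3\log(2\xi))=O(1)$. □

### 4.2 The Number of Modes

Let $h\le\tau$ and $\epsilon=\tau^\vartheta$, with any fixed $\vartheta>1/2$. Then all of Section 3 applies as $\tau\to0$, and $p\sim\Lambda/(2\pi\nu)$ for the cutoffs below. The schemes compare as follows.

- For TR-BDF2 and Radau IIA, $p\sim8.25/(2\pi\nu\tau)$ modes give a limiting condition number below 2, whatever $\vartheta$ is.
- For backward Euler, a limiting condition number $\kappa_0>1$ is obtained with
$$p\sim\frac{2\log^2(\sqrt\tau/\epsilon)}{\pi^3\nu\,\omega^2\,\tau},\qquad\text{where }\mu(\omega)=1-\frac1{\kappa_0}.$$
- For Crank–Nicolson, $p\sim p_0/\tau$ modes with any fixed $p_0$ improve the bound of [2] by at most a power of a logarithm.

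The bound of [2] can certify a bounded condition number only when $\Lambda$ is at least of order $\min\{(\epsilon\tau)^{-2/3},\Lambda_h\}$.

Table 1: The exponent $\gamma$ from (3.5).

| Scheme | $x_*$ | $s=1$ | $s=4$ | $s=9$ |
|---|---|---|---|---|
| Crank–Nicolson | $\infty$ | 1 | 1 | 1 |
| Backward Euler | $\infty$ | 0.78 | 0.54 | 0.39 |
| TR-BDF2 | 8.243 | 0.80 | 0.33 | 0 |
| Radau IIA, two stages | 8.196 | 0.75 | 0.27 | 0 |

The largest preconditioner tested in [2], with $p=80$, corresponds to $s\approx1$. Our results are asymptotic, and we have not compared them numerically with those experiments.

## 5 Summary and Conclusions

After time discretization, each mode of the final state is a sample of one polynomial, taken at the value of the stability function at the scaled eigenvalue. The spectral preconditioner is effective to the extent that the retained samples determine the discarded ones.

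For Crank–Nicolson, the discarded samples approach the unit circle, and no power of $\epsilon$ is gained. For backward Euler they lie inside the disc, so extrapolation gains a power. For TR-BDF2 and Radau IIA they fall among the retained samples once the cutoff passes $x_*$. Negative values of the stability function, usually regarded as a defect, are what makes the preconditioner robust for these two schemes.

The analysis needs a fixed number of time-independent actuators, controls that are constant on each step, and the range (3.4). It does not cover schemes with $R(\infty)=1$, or a cutoff placed exactly at the first minimum point. It concerns conditioning and not total cost: in two space dimensions, the number of modes required is at least of the order of the number of time steps.

## Appendix: Sampling and Continuation of Analytic Functions

For a compact interval $I$, let $I_\delta$ be its closed $\delta$-neighborhood on the real line. The first lemma uses the cutoff functions of Ehrenpreis [8, Section 1.4]. The third uses Carleman's device of multiplying by an exponential weight in Cauchy's formula.

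**Lemma A.1** *Let $n\ge2$, and let $g$ be analytic with $|g|\le M$ within distance $2\delta$ of $I$. There is a function $\chi$ with $0\le\chi\le1$, equal to 1 on $I$ and to 0 outside $I_\delta$, such that*

$$\|(\chi g)'\|_2\le\frac{3en}\delta\Big(\|\chi g\|_2+e^{-n}M|I_\delta|^{1/2}\Big).$$

PROOF: Convolve the indicator function of $I_{\delta/2}$ with $n$ centered uniform densities of width $\delta/n$. The result satisfies $|\chi^{(j)}|\le(2n/\delta)^j$ for $j\le n$. Cauchy's estimates give $|g^{(j)}|\le M(n/\delta)^j$ on $I_\delta$. Hence $|(\chi g)^{(n)}|\le M(3n/\delta)^n$.

With $\omega_0=3en/\delta$, split the Fourier integral at the frequency $\omega_0$ to obtain

$$\|(\chi g)'\|_2\le\omega_0\|\chi g\|_2+\omega_0^{1-n}\|(\chi g)^{(n)}\|_2.\qquad\square$$

**Lemma A.2** *For an interval $I\subset[0,\sqrt{\tau\Lambda_h}]$ and a Lipschitz function $G:I\to\mathbb R^m$ with $G^TQG$ integrable,*

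$$\Big|\sqrt\tau\sum_{\zeta_k\in I}(b_k^TG(\zeta_k))^2-\int_IG^TQG\Big|\le C\sqrt\tau\Big(\sup_I|G|^2+\int_I|G||G'|\Big).\tag{A.1}$$

*Moreover, there is a constant $C_1$ with the following property. If $g$ is as in Lemma A.1 and real on the real axis, $I_\delta\subset[0,\sqrt{\tau\Lambda_h}]$, and $\delta\ge C_1n\sqrt\tau$, then*

$$\int_I|g|^2\le C\sqrt\tau\sum_{\zeta_k\in I_\delta}(b_k^Tg(\zeta_k))^2+Ce^{-2n}M^2|I_\delta|.$$

PROOF: The matrix function $S(\zeta)=\sqrt\tau\sum_{\zeta_k\le\zeta}b_kb_k^T-\zeta Q$ is $O(\sqrt\tau)$ by (2.3). Integrating $\int G^TdS\,G$ by parts gives (A.1).

Apply (A.1) on $I_\delta$ to $G=\chi g$. This function vanishes at the endpoints, so the error is at most $C\sqrt\tau\|G\|_2\|G'\|_2$. By Lemma A.1, it is at most

$$\frac C{C_1}\Big(\|G\|_2^2+e^{-2n}M^2|I_\delta|\Big).$$

Since $Q$ is positive definite, the first term is absorbed when $C_1$ is large. □

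**Lemma A.3** *Let $U$ be the disc $|z|<r_1$ slit along $[a',r_1)$, and let $\theta(z)=\operatorname{Re}\Theta_{a'/r_1}(z/r_1)$. If $F$ is analytic in $U$ and continuous up to the circle and to each side of the slit, then*

$$|F(z)|^2\le\frac{Ce^{L\theta(z)}}{\operatorname{dist}(z,\partial U)}\Big(\int_{\rm slit}|F|^2+e^{-L}\int_{\rm circle}|F|^2\Big),$$

*where both sides of the slit are counted.*

PROOF: Apply Cauchy's formula to the bounded function $F(z)\exp(-\frac12L\,\Theta_{a'/r_1}(z/r_1))$. The squared modulus of the exponential is 1 on the slit and $e^{-L}$ on the circle. The claim follows from the Cauchy–Schwarz inequality and the bound

$$\int_{\partial U}|w-z|^{-2}|dw|\le C/\operatorname{dist}(z,\partial U).\qquad\square$$
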